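\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\ \rule{2mm}{3mm}\medskip}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{A Sublinear Bound on the Number of Sweeps\\
in Pivoted URV Refinement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mathias and Stewart, and later Wu, proved that URV refinement converges when
the starting matrix is suitable. We ask how long refinement takes on an
arbitrary matrix when every sweep is a complete QR factorization with column
pivoting, as in Stewart's QLP decomposition. For every real nonsingular
$n\times n$ matrix and $0<\varepsilon\le1/2$, in exact arithmetic, one of the
first $O((n/\varepsilon^2)^{6/7}\log(n/\varepsilon))$ sweeps gives a
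triangular factor whose row-scaled form is within $\varepsilon$ of the identity
in the 2-norm. This factor reveals every rank and gives every singular value
with relative error $O(\varepsilon)$. The bound is sublinear in $n$ and involves
no gap or condition number. For large $n$, order $\sqrt n/\varepsilon$ sweeps
can be necessary. We also show that the worst-case sum of the squared
logarithmic errors of the diagonal after $t$ sweeps is of exact order $n/t$ for
$Cn^{6/7}\log n\le t\le(n-1)^2$.
\end{abstract}

\noindent\textbf{1. Introduction.}

The refinement step in Stewart's URV decomposition \cite{Stew1} starts from an
upper triangular matrix
\[
  \left[\begin{array}{cc} S&h\\ 0&e\end{array}\right],
\]
where $e$ is a scalar. Rotations from the right remove $h$, and rotations from
the left restore the triangular form. Chandrasekaran and Ipsen \cite{ChIp}
related this step to the iteration that repeatedly transposes a triangular
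matrix and triangularizes it again; see also Fernando and Parlett \cite{FePa}.
We study that complete iteration with the column pivoting of Businger and Golub
\cite{BuGo}.

Let $A$ be a real nonsingular $n\times n$ matrix, $n\ge2$, with singular values
$\sigma_1\ge\cdots\ge\sigma_n$. The \emph{pivoted refinement} of $A$ is
\begin{equation}\label{iter}
  A\Pi^{(1)}=Q^{(1)}R^{(1)},\qquad
  [R^{(t)}]^T\Pi^{(t+1)}=Q^{(t+1)}R^{(t+1)},\quad t\ge1 .
\end{equation}
Each factorization is called a \emph{sweep}. The $Q^{(t)}$ are orthogonal, and
the $R^{(t)}$ are upper triangular with positive diagonal. The permutations
$\Pi^{(t)}$ come from always choosing a column farthest from the span of those
already chosen, with ties broken in any way. Thus every $R=R^{(t)}$ satisfies
\begin{equation}\label{piv}
  r_{ii}^2\ge\sum_{l=i}^j r_{lj}^2,\qquad i\le j .
\end{equation}
Odd sweeps give URV decompositions of $A$, and even sweeps give ULV
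decompositions. The first two sweeps form the pivoted QLP decomposition
\cite{Stew2}. We write
\[
  R^{(t)}=D^{(t)}T^{(t)},\qquad D^{(t)}=\diag(r^{(t)}_{11},\ldots,r^{(t)}_{nn}),
\]
so that $T^{(t)}$ is unit upper triangular. The 2-norm is denoted by
$\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the $i$th largest singular
value by $\sigma_i(\cdot)$. All arithmetic is exact.

Kahan's matrix \cite{Kaha} shows that one sweep can overestimate $\sigma_n$ by a
factor exponential in $n$. Gu and Eisenstat \cite{GuEi} avoid this by changing
the pivoting rule. Gilles \cite{Gill} keeps the rule and bounds the error of one
factorization in terms of the decay of the singular values. Stewart \cite{Stew2}
observed that the second sweep usually follows the singular values closely, and
repeated pivoted factorizations are used to precondition Jacobi methods
\cite{DrVe}. Huckaby and Chan \cite{HuCh} analyzed the QLP iteration in terms of
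a gap ratio $\sigma_{k+1}/\sigma_k$, with pivoting in the first sweep only. For
the unpivoted refinement step, the known convergence results are as follows.

\begin{theorem}[Mathias and Stewart \cite{MaSt}; Wu \cite{Wu}]\label{old}
Repeated refinement of a nonsingular upper triangular matrix drives $|e|$ to
$\sigma_n$ if, at the start, either
\begin{enumerate}
\item $|e|<\sigma_{\min}(S)$, or
\item a right singular vector for $\sigma_n$ has a nonzero last component.
\end{enumerate}
\end{theorem}

Wu noted that if $\sigma_{\min}(S)>\sigma_n$, then the first condition holds
after sufficiently many steps. No bound on that number follows. Nor does one
initial pivoted factorization ensure either condition. For example,
\[
  R=\left[\begin{array}{ccc}1&0.6&0\\0&0.75&0\\0&0&0.7\end{array}\right]
\]
satisfies (\ref{piv}) and has $\sigma_3=0.6$, but unpivoted refinement leaves
$e=0.7$ forever. In (\ref{iter}), the next sweep interchanges the last two
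indices and removes the obstruction.

We prove that (\ref{iter}) needs no hypothesis on $A$, and that
$O(n^{6/7}\log n)$ sweeps reach any fixed relative accuracy in all the singular
values at once. We know of no published bound on the number of sweeps that
depends only on the dimension and the accuracy.

\bigskip
\noindent\textbf{2. Convergence Analysis.}

Our main result is Theorem \ref{main}. Theorem \ref{lower} limits how far it can
be improved.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every real nonsingular
$n\times n$ matrix $A$ and every integer $t\ge Cn^{6/7}\log n$:
\begin{enumerate}
\item $\sum_{k=1}^n\log^2(r^{(t)}_{kk}/\sigma_k)\le Cn/t$;
\item for at least nine tenths of the integers $l$ with $t\le l<2t$,
\[
  \|T^{(l)}-I\|\le C\sqrt{n\log t}\;t^{-7/12};
\]
\item $r^{(t)}_{nn}$ is nonincreasing in $t$, and
$1\le r^{(t)}_{nn}/\sigma_n\le1+C\sqrt{n\log t}\;t^{-7/12}$.
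\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $n_0$ and $c_0>0$ such that:
\begin{enumerate}
\item for $n\ge n_0$ and $t\ge1$, some $A$ has
$r^{(l)}_{nn}/\sigma_n\ge\exp(\sqrt n/(140t))$ for all $l\le t$;
\item for $1\le t\le(n-1)^2$, some $A$ has
$\sum_k\log^2(r^{(t)}_{kk}/\sigma_k)\ge c_0n/t$.
\end{enumerate}
\end{theorem}

The idea of the proof is that each sweep spreads the numbers $\log r_{ii}$
further apart, and the total spreading is limited by the singular values. We
measure it in two ways: once by length, and once with a weight that counts nearby
diagonal entries. If both measures are small in some sweep, then $T$ can be cut
into weakly coupled diagonal blocks, each of them close to the identity. The
main difficulty is that pivoting moves indices across the cuts.

From now on $C$ denotes absolute constants that may change from line to line.
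Put $L=\log(3n)$ and $\lambda_i=\log\sigma_i$. When one sweep is under discussion
we write $R=DT$ for the current factor, and set
\[
  x_i=\log r_{ii},\qquad s_i=\log\sigma_i(T).
\]
We call $x_i$ the \emph{level} of $i$. The next sweep selects the rows of $R$ in
some order. Let $e^{x_i'}$ be the distance from row $i$ to the span of the rows
selected before it. Thus $x'$ lists the levels of the next factor in the old
numbering. Define $y_i=\max(x_i,x_i')$ and
\[
  G(z)=\sum_i(x_i-z)_+ .
\]
Define $G'$ and $G_\infty$ in the same way from $x'$ and $\lambda$, and let
\[
  J=G'-G,\qquad g=\int J,\qquad
  c(z)=\sum_{i:\ x_i\le z<x_i'}(z-x_i),\qquad
  E=\|\lambda\|^2-\|x\|^2 .
\]
When several sweeps occur, $G_l,g_l,E_l$ refer to $R=R^{(l)}$. The vectors
$x,x',\lambda$ all have sum $\log|\det A|$. Hence $J$ has compact support, and
Taylor's formula gives
\begin{equation}\label{taylor}
  \sum_i\phi(x_i')-\sum_i\phi(x_i)=\int J\phi''\qquad(\phi\in C^2).
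\end{equation}

We use three standard facts. With $\prec$ denoting majorization, Weyl's
inequality is $x\prec\lambda$. Horn's inequality is
$\log\sigma(Z_1Z_2)\prec\log\sigma(Z_1)+\log\sigma(Z_2)$ for nonsingular
$Z_1,Z_2$, with singular values in decreasing order \cite{Bha1}. Finally, for
positive definite $M_1,M_2$,
\begin{equation}\label{emi}
  \|\log M_1-\log M_2\|_F\le\|\log(M_2^{-1/2}M_1M_2^{-1/2})\|_F ;
\end{equation}
see \cite[Theorem 6.1.4]{Bha2}.

\begin{lemma}\label{l1}
We have $|T_{ij}|\le1$ and
\begin{equation}\label{col}
  \sum_{l<j,\ x_l\le z}T_{lj}^2\le2(z-x_j)\qquad(z\ge x_j).
\end{equation}
If $F$ is a set of $p$ indices whose levels lie in an interval of length $\ell$,
then $\|T_{FF}^{-1}\|\le2e^{3\sqrt{p\ell}}$.
\end{lemma}
\pf The bound on the entries follows from (\ref{piv}). Fix $j$ and let
$\rho_l^2=\sum_{k=l}^jr_{kj}^2$. Since $\rho_l\le r_{ll}$, for $l<j$ we have
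\[
  T_{lj}^2\le1-\rho_{l+1}^2/\rho_l^2\le2\log(\rho_l/\rho_{l+1}).
\]
Summing from the first $l$ with $x_l\le z$ proves (\ref{col}).

Renumber $F$ as $1,\ldots,p$. For $a>0$ put $\phi_l=ax_l-2l/a$ and
$\Phi=\diag(\phi_l)$, and write $T_{FF}=e^{\Phi}(I+N)e^{-\Phi}$. By (\ref{col}),
\[
  \sum_{l<j}T_{lj}^2e^{-2a(x_l-x_j)}\le\int_0^\infty2ae^{-2au}\,2u\,du=\frac1a .
\]
Cauchy's inequality then gives
$(N^Tv)_j^2\le a^{-1}\sum_{l<j}e^{-4(j-l)/a}v_l^2$. Summing over $j$ yields
$\|N\|\le1/2$. Therefore $\|T_{FF}^{-1}\|\le2e^{a\ell+2p/a}$, and we take the
infimum over $a$.\eop

\begin{lemma}\label{l2}
The following hold in every sweep.
\begin{enumerate}
\item $x_i'\le x_i+L$, and $\|x'-x\|^2\le\|x'\|^2-\|x\|^2=2g$.
\item $J(z)\ge\sum_{i:\ x_i\le z<x_i'}(x_i'-z)\ge0$, and $\int c\le g$.
\item Let $V=\{i:y_i>z\}$, let $W$ be its complement, and let
$X=T_{VV}^{-1}T_{VW}$. Then
\[
  \det(I+X^TX)\le e^{2(J+c)(z)},\qquad \|T_{WV}\|_F^2\le2c(z).
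\]
\end{enumerate}
\end{lemma}
\pf Row $i$ of $R$ has norm at most $\sqrt n\,r_{ii}$, so $x_i'\le x_i+L$. Rows
$k+1,\ldots,n$ span a parallelepiped of volume $\prod_{i>k}e^{x_i}$. Each
$e^{x_i'}$ with $i>k$ is at most the distance from row $i$ to the span of the
earlier selected rows among these. Hence $\sum_{i>k}x_i'\le\sum_{i>k}x_i$, that
is,
\begin{equation}\label{partial}
  \sum_{i\le k}(x_i'-x_i)\ge0 .
\end{equation}
Summation by parts gives $\sum x_i(x_i'-x_i)\ge0$, which with (\ref{taylor})
proves part 1. Applying (\ref{partial}) to the initial segment $\{i:x_i>z\}$
gives
\[
  G'(z)\ge\sum_{x_i>z}(x_i'-z)+\sum_{x_i\le z}(x_i'-z)_+
       \ge G(z)+\sum_{x_i\le z}(x_i'-z)_+ .
\]
The last sum and $c(z)$ have the same integral. This proves part 2.

The rows with $x_i'>z$ are selected first. By the pivoting rule, every other row
is within $e^z$ of their span. So the logarithm of the volume of the rows of $R$
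in $V$ is at most $G'(z)+z|V|$. On the other hand,
$\sum_{i\in V}x_i=G(z)+z|V|-c(z)$. The rows of $T$ in $V$ therefore have volume
at most $e^{(J+c)(z)}$. Since $\det T_{VV}=1$, this volume equals
$\det(I+X^TX)^{1/2}$. Finally, a nonzero $T_{lj}$ with $l\in W$ and $j\in V$ has
$l<j$ and $x_j\le x_l\le z<x_j'$. Apply (\ref{col}) to each such column.\eop

In particular $G_l$ is nondecreasing in $l$, and $E_l-E_{l+1}=2g_l$.

\begin{lemma}\label{l3}
Let $E'$ be the value of $E$ after the next sweep. Then
\begin{enumerate}
\item $\|\lambda-x\|^2\le E$;
\item $0\le G_\infty-G\le\|s\|_1\le2nL$;
\item $E'\le2\|s\|^2+2\|x'-x\|^2$. In particular, $E_2\le16n^2L^2$.
\end{enumerate}
\end{lemma}
\pf Weyl's inequality gives $G\le G_\infty$ and, after summation by parts,
$\sum x_i(\lambda_i-x_i)\ge0$. The latter is part 1. Horn's inequality gives
$\lambda\prec x+s$, so $G_\infty\le G+\|s\|_1$. Also $\sum s_i=0$ and
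$\|T\|\le n$. This proves part 2.

Let $M=RR^T$ and $H=\frac12\log M$. If $F$ is an initial segment of the new
order, then
\[
  \sum_{i\in F}x_i'=\tfrac12\log\det M_{FF}\ge\sum_{i\in F}H_{ii},
\]
by Jensen's inequality in an eigenbasis of $M_{FF}$. Equality holds when $F$
contains every index. Hence $\sum x_i'(x_i'-H_{ii})\ge0$, and so
$E'\le\|H-\diag(x')\|_F^2$. By (\ref{emi}) with $M_1=M$ and $M_2=D^2$, we have
$\|H-\diag(x)\|_F\le\|s\|$. The triangle inequality proves the bound on $E'$. The
bound on $E_2$ follows because $\|s\|_1$ and $\|x'-x\|_1$ are at most $2nL$.\eop

To measure the distance of a matrix from orthogonality, let $\chi(u)=u^2$ for
$|u|\le1$ and $\chi(u)=2|u|-1$ otherwise. For nonsingular $Z$ put
$\chi(Z)=\sum_i\chi(\log\sigma_i(Z))$. The function $\chi$ is even and convex,
and it satisfies $\chi(2u)\le4\chi(u)$ and $\chi(u)\le e^{2u}-1-2u$. With Horn's
inequality, these facts give $\chi(Z^{-1})=\chi(Z)$ and
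\begin{equation}\label{chi}
  \chi(Z_1Z_2)\le2\chi(Z_1)+2\chi(Z_2),\qquad
  \chi(Z)\le\|Z\|_F^2-n-2\log|\det Z| .
\end{equation}

The next lemma is the cutting argument. Its blocks are defined by the numbers
$y_i$, so they need not consist of consecutive indices.

\begin{lemma}\label{l4}
Let $(z_p)_{p\in\mathbb Z}$ decrease strictly from $+\infty$ to $-\infty$. Put
\[
  \ell_p=z_p-z_{p+1},\qquad B_p=\{i:z_{p+1}<y_i\le z_p\},\qquad
  \Gamma=\sum_p(J+c)(z_p).
\]
\begin{enumerate}
\item $\chi(T)\le C\sum_p|B_p|\ell_p+C\Gamma$.
\item If $\eta\le1/2$ and $|B_p|\ell_p\le\eta^2/4$ for all $p$, then $T=T_0T_1$
with unit upper triangular factors such that $\|T_0-I\|\le\eta$ and
$\chi(T_1)\le C\Gamma$.
\end{enumerate}
\end{lemma}
\pf Let $V_p,W_p$ be the sets of Lemma \ref{l2} for $z=z_p$, so that
$V_{p+1}=V_p\cup B_p$. Form $T_0$ from the identity by inserting those entries
$T_{lj}$, $l<j$, for which $l$ and $j$ lie in the same $B_p$ and
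$x_j\ge z_{p+1}-\ell_p$. By (\ref{col}), block $p$ of $T_0-I$ has squared
Frobenius norm at most $4|B_p|\ell_p$.

The matrix $N=T-T_0$ is strictly upper triangular. Let $N_p$ be its submatrix
with rows $W_p$ and columns $V_{p+1}$. By Lemma \ref{l2}, the entries of $N_p$ in
columns $V_p$ or rows $W_{p+1}$ have squares summing to at most
$2c(z_p)+2c(z_{p+1})$. The other nonzero entries lie in $B_p\times B_p$, in
columns with $x_j<z_{p+1}-\ell_p$ and hence $x_j'>z_{p+1}$. By (\ref{col}), such
a column contributes at most $2(z_p-x_j)\le4(z_{p+1}-x_j)$. Therefore
\begin{equation}\label{np}
  \sum_p\|N_p\|_F^2\le8\Gamma .
\end{equation}

For each nonempty block, let the columns of $Y_p$ be an orthonormal basis for the
vectors that are supported on $V_{p+1}$ and are annihilated by the rows of $T$ in
$V_p$. This space is spanned by the columns of
\[
  \left[\begin{array}{c}-X_p\\ I\end{array}\right],\qquad
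  X_p=T_{V_pV_p}^{-1}T_{V_pB_p},
\]
whose rows are indexed by $V_p$ and $B_p$. By Lemma \ref{l2}, the rows of $Y_p$
in $B_p$ have a determinant of modulus
$\det(I+X_p^TX_p)^{-1/2}\ge e^{-(J+c)(z_p)}$. The $n\times n$ matrix $Y$ with
block columns $Y_p$ is block triangular when its rows are grouped by blocks. Thus
$|\det Y|\ge e^{-\Gamma}$. Since $\|Y\|_F^2=n$, (\ref{chi}) gives
$\chi(Y)\le2\Gamma$.

The matrix $TY_p$ vanishes in the rows $V_p$, and $\|Y_p\|=1$. Hence
\[
  \|TY_p\|_F^2\le\|T_{W_pV_{p+1}}\|_F^2\le|B_p|+4|B_p|\ell_p+\|N_p\|_F^2 .
\]
As $\det T=1$, (\ref{chi}) and (\ref{np}) give
$\chi(TY)\le4\sum|B_p|\ell_p+10\Gamma$. Part 1 follows from $T=(TY)Y^{-1}$.

In part 2 we have $\|T_0-I\|\le\eta$ and $\|T_0^{-1}\|\le2$. Put
$T_1=T_0^{-1}T=I+T_0^{-1}N$. Since $T_0$ is block diagonal, $T_1Y_p$ also
vanishes in the rows $V_p$. Since $T_0^{-1}N$ has zero diagonal,
\[
  \|T_1Y_p\|_F^2\le\|(T_1)_{W_pV_{p+1}}\|_F^2\le|B_p|+4\|N_p\|_F^2 .
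\]
Thus $\chi(T_1Y)\le34\Gamma$, and $\chi(T_1)\le C\Gamma$ as before.\eop

We now introduce the second measure of spreading. Let $m\ge n^{6/7}$ exceed a
sufficiently large absolute constant. Put $\tau=m^{-2}$, $\Lambda=\log m$, and
\[
  k(u)=\frac{e^{-\tau|u|}}{\tau+|u|},\qquad
  \omega(z)=\sum_j\big[k(z-x_j)+k(z-x_j')\big],\qquad f=\int J\omega .
\]
Note that $L\le C\Lambda$, $\tau L\le1$, and $\int k\le C\Lambda$.

\begin{lemma}\label{l5}
With this notation:
\begin{enumerate}
\item $\chi(T)\le C\sqrt{ng}$.
\item If $0<\eta\le1/2$ and $\tau\le a\le1/\tau$, then $T=T_0T_1$ with unit upper
triangular factors such that $\|T_0-I\|\le\eta$ and
\[
  \chi(T_1)\le C\Lambda\Big(ag+\frac f{a\eta^2}\Big).
\]
\item For fixed $m$ and every $t$, we have $\sum_{l\ge t}g_l\le E_t/2$ and
\[
  \sum_{l\ge t}f_l\le C\Lambda n\sup_z\,(G_\infty-G_t)(z).
\]
\end{enumerate}
\end{lemma}
\pf Let $w$ be bounded, continuous, and bounded below by a positive constant.
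Choose $z_p$ so that $\int_0^{z_p}w=\theta-p$. Averaging over $\theta\in[0,1]$
shows that some $\theta$ gives $\Gamma\le\int(J+c)w$.

For part 1 take $w=a$, a constant. Then $\ell_p=1/a$ and $\Gamma\le2ag$. Lemma
\ref{l4} gives $\chi(T)\le C(n/a+ag)$, and we take the infimum over $a>0$.

For part 2 take $w=a+24\omega/(a\eta^2)$. Then $\ell_p\le1/a\le1/\tau$. Every
$i\in B_p$ has $x_i$ or $x_i'$ in $[z_{p+1},z_p]$, so
$\omega\ge|B_p|/(e(\tau+\ell_p))$ on this interval. Since $w$ has integral $1$
there,
\[
  |B_p|\ell_p\le e\eta^2a(\tau+\ell_p)/24\le\eta^2/4 .
\]
It remains to bound $\int cw$. We claim that every interval $K$ of length
$\ell\le L$ satisfies
\begin{equation}\label{a1}
  \int_Kw\le C\Lambda\,\ell\min_Kw ,
\end{equation}
which is a local form of Muckenhoupt's $A_1$ condition. It is enough to check
this for each term $k(z-x)$. The exponential factor varies on $K$ by a factor of
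at most $e$. If $x$ is at distance at least $\ell$ from $K$, then
$1/(\tau+|z-x|)$ varies by a factor of at most $2$. Otherwise this function has
integral at most $2\log(1+2\ell/\tau)$ and minimum at least $1/(\tau+2\ell)$.
Now (\ref{a1}) follows from $(1+r)r^{-1}\log(1+r)\le1+\log(1+r)$.

Apply (\ref{a1}) to $K_i=[x_i,x_i']$ for each $i$ with $x_i'>x_i$. By Lemma
\ref{l2},
\[
  \int cw\le C\Lambda\sum_i|K_i|^2\min_{K_i}w
  \le C\Lambda\sum_i\int_{K_i}(x_i'-z)w(z)\,dz\le C\Lambda\int Jw .
\]
Part 2 now follows from Lemma \ref{l4}.

The first assertion of part 3 follows from $E_l-E_{l+1}=2g_l$ and $E_l\ge0$. For
the second, let $\psi$ be even with $\psi''=k$, and let
$P(x)=\sum_{i,j}\psi(x_i-x_j)$. In (\ref{taylor}) take
$\phi(z)=\sum_j[\psi(z-x_j)+\psi(z-x_j')]$. The mixed terms cancel, leaving
$P(x')-P(x)=f$. The same identity holds for any two vectors with equal sums.
Applied to the levels of sweeps $t$ and $t'>t$, it gives
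\[
  \sum_{t\le l<t'}f_l\le2n\Big(\int k\Big)\sup_z\,(G_{t'}-G_t)(z).
\]
Since $G_{t'}\le G_\infty$, the proof is complete.\eop

The function $\chi$ grows only linearly, whereas Lemma \ref{l3} involves
$\|s\|^2$. We therefore need a separate bound on the largest $|s_i|$.

\begin{lemma}\label{l6}
$\|s\|_\infty\le CL\,n^{1/3}(1+g)^{1/3}$.
\end{lemma}
\pf Since $\|T\|\le n$, we need only bound $\|T^{-1}\|$. Put
\[
  \ell=\big((1+g)^2/n\big)^{1/3},\qquad h=(1+g)/\ell=\sqrt{n\ell}=(n(1+g))^{1/3}.
\]
Fix $j$. Because $\int(J+c)\le2g$, some $z\in[y_j,y_j+\ell]$ has
$(J+c)(z)\le2h$. Use $V,W,X$ from Lemma \ref{l2} at this $z$, and let $\xi$ be
column $j$ of $T^{-1}$. Since $j\in W$, we have $\xi_V=-X\xi_W$, and hence
$\|\xi\|\le e^{2h}\|\xi_W\|$.

The support of $\xi_W$ lies in $F=\{i\le j:x_i\le z\}$. This is a set of
consecutive indices, so $T_{FF}^{-1}=(T^{-1})_{FF}$. Consequently
\begin{equation}\label{local}
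  \|\xi\|\le e^{2h}\|T_{FF}^{-1}\| ,
\end{equation}
and the levels in $F$ lie in an interval of length $y_j-x_j+\ell$.

Let $Z=\{i:x_i'-x_i>\ell\}$. If $j\notin Z$, then (\ref{local}) and Lemma
\ref{l1} give $\|\xi\|\le2e^{7h}$.

Suppose that $j\in Z$. Then $\ell<L$, so the levels in $F$ lie in an interval of
length $2L$. By Lemma \ref{l2}, $|Z|\le2g/\ell^2\le2h^2$. With $U=F\cap Z$, Lemma
\ref{l1} gives $\|T_{UU}^{-1}\|\le2e^{6\sqrt L\,h}$. Write $B=T_{FF}^{-1}$. Its
columns outside $U$ have norm at most $2e^{7h}$ by the previous paragraph, and
$BT_{FF}=I$ implies
\[
  B_{FU}=\big(I_{FU}-B_{F,F\setminus U}\,T_{F\setminus U,U}\big)T_{UU}^{-1}.
\]
Hence $\|B\|\le Cn^2e^{7h+6\sqrt L\,h}$. By (\ref{local}), every column of
$T^{-1}$ has norm at most $e^{CLh}$, and the lemma follows.\eop

\begin{lemma}\label{l7}
There is an absolute constant $C_1$ with the following property. If
$E_t\le\mathcal E\le16n^2L^2$ with $\mathcal E>0$, and if the integer $m$ is at
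least $C_1\max(n^{6/7},n/\mathcal E)$, then $E_{t+2m}\le\mathcal E/2$.
\end{lemma}
\pf Put $\bar g=\mathcal E/m$. By Lemma \ref{l5}, fewer than $m/2$ sweeps
$l\ge t$ have $g_l>\bar g$. Choose $l\in[t,t+m)$ with $g_l\le\bar g$. In this
sweep
\[
  \|s\|_1\le\sqrt{n\chi(T)}+\chi(T),\qquad \chi(T)\le C\sqrt{n\bar g},\qquad
  \|s\|_1\le2nL .
\]
We use the first two bounds if $\bar g\le n$ and the third otherwise. By Lemma
\ref{l3} and the monotonicity of $G_l$,
\[
  G_\infty-G_{t+m}\le CLn^{3/4}\bar g^{1/4}.
\]
By part 3 of Lemma \ref{l5}, there is then a sweep $l\in[t+m,t+2m)$ with both
\[
  g_l\le\bar g,\qquad f_l\le\bar f:=C\Lambda^2n^{7/4}\bar g^{1/4}/m .
\]

In that sweep apply part 2 of Lemma \ref{l5} with $\eta=1/2$ and
$a=(\bar f/\bar g)^{1/2}$. For large $C_1$ we have $m^{-2}\le\bar g\le m^{3/2}$
and $n\le m^{7/6}$, so $a$ lies in the permitted range. Together with Lemma
\ref{l6}, this gives
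\[
  \gamma:=\chi(T_1)\le C\Lambda^2n^{7/8}\bar g^{5/8}m^{-1/2},\qquad
  h:=\|s\|_\infty\le C\Lambda n^{1/3}(1+\bar g)^{1/3}.
\]
Since $\|T_0-I\|\le1/2$, each $s_i$ is within $1$ of $\log\sigma_i(T_1)$. Hence
$\sum(|s_i|-2)_+\le\gamma$. From $u^2\le3\chi(u)+2(|u|-2)_+^2$ we obtain
\[
  \|s\|^2\le C\sqrt{n\bar g}+2\gamma\min(\gamma,h).
\]
We bound the last product in two cases:
\begin{align*}
  \gamma\min(\gamma,h)&\le\gamma^{8/5}h^{2/5}\le C\Lambda^4n^{23/15}m^{-4/5}\bar g
     &&\text{if }\bar g\le1,\\
  \gamma\min(\gamma,h)&\le\gamma h\le C\Lambda^3n^{29/24}m^{-1/2}\bar g
     &&\text{if }\bar g\ge1.
\end{align*}
As $n\le m^{7/6}$, both bounds are at most $C\Lambda^4m^{89/90}\bar g$. Lemmas
\ref{l2} and \ref{l3} now give
\[
  E_{t+2m}\le E_{l+1}\le2\|s\|^2+4\bar g
  \le C\mathcal E\left(\sqrt{\frac n{m\mathcal E}}+\frac{\log^4m}{m^{1/90}}\right).
\]
This is at most $\mathcal E/2$ when $C_1$ is large enough.\eop

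\noindent\textbf{Proof of Theorem \ref{main}.}

\noindent Part 1. Start with $E_2\le16n^2L^2$ and apply Lemma \ref{l7}
repeatedly. There are $O(L)$ halvings while the bound $\mathcal E$ exceeds
$n^{1/7}$, and each takes $O(n^{6/7})$ sweeps. Each later halving takes
$O(n/\mathcal E)$ sweeps, and these numbers grow geometrically. Thus any bound
$\mathcal E$ is reached in $O(n^{6/7}L+n/\mathcal E)$ sweeps. It follows that
$E_t\le Cn/t$ in the stated range. Now use part 1 of Lemma \ref{l3}.

\noindent Part 2. Take $m=t$. By part 1,
$G_\infty-G_t\le\|\lambda-x\|_1\le Cn/\sqrt t$. By part 3 of Lemma \ref{l5}, at
least nine tenths of the sweeps in $[t,2t)$ satisfy both
\[
  g_l\le\bar g:=Cn/t^2,\qquad f_l\le\bar f:=C\Lambda n^2/t^{3/2}.
\]
Let $\eta=C_2\sqrt{n\Lambda}\,t^{-7/12}$ and $a=(\bar f/\bar g)^{1/2}/\eta$. In
each of these sweeps, part 2 of Lemma \ref{l5} gives
\[
  \chi(T_1)\le C\Lambda^{3/2}n^{3/2}t^{-7/4}/\eta\le\eta^2
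\]
if the absolute constant $C_2$ is large enough. The lemma applies because $a$ is
a constant multiple of $t^{5/6}$, and because $\eta\le1/8$ once the constant in
the hypothesis on $t$ is large enough.

The numbers $u_i=\log\sigma_i(T_1)$ thus satisfy $\sum u_i^2\le\eta^2$. As $T_1$
is unit triangular,
\[
  \|T_1-I\|_F^2=\sum_i(e^{2u_i}-1-2u_i)\le3\eta^2 .
\]
With $\|T_0-I\|\le\eta$, this gives $\|T-I\|\le4\eta\le1/2$.

\noindent Part 3. The last row of $R$ has norm $r_{nn}$. Hence the smallest
diagonal entry of the next factor is at most $r_{nn}$. Also
$\sigma_n\le r_{nn}\le\sigma_n/(1-\|T-I\|)$ whenever $\|T-I\|<1$. Apply the proof
of part 2 with $\lfloor t/2\rfloor$ in place of $t$.\eop

\begin{corollary}\label{cor}
Let $0<\varepsilon\le1/2$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)$. One of
the first $C(n/\varepsilon^2)^{6/7}\log(n/\varepsilon)$ sweeps has
$\|T-I\|\le\varepsilon$. Its factor $R$ satisfies
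$|\sigma_i/r_{ii}-1|\le\varepsilon$ for all $i$. For every $1\le k<n$, if
$R_{11}$ is the leading block of order $k$, then
\[
  \sigma_i(R_{11})\ge\sigma_i/\kappa,\qquad
  \sigma_j(R_{22})\le\kappa\sigma_{k+j},\qquad
  \|R_{11}^{-1}R_{12}\|\le\varepsilon/(1-\varepsilon)
\]
for $i\le k$ and $j\le n-k$.
\end{corollary}
\pf The number of sweeps follows from part 2 of Theorem \ref{main}. The singular
values of $T$, $T_{11}$ and $T_{22}$ lie in $[1-\varepsilon,1+\varepsilon]$, and
the diagonal of $D$ is nonincreasing. Finally,
$R_{11}^{-1}R_{12}=T_{11}^{-1}T_{12}$.\eop

\noindent\textbf{Remark} The factor in Corollary \ref{cor} satisfies
$\|R_{22}\|<\sigma_{\min}(R_{11})$ at every $k$ with
$\sigma_k>\kappa^2\sigma_{k+1}$. This is the block form of the condition of
Mathias and Stewart. So the corollary bounds the number of pivoted sweeps needed
before their analysis applies at all such gaps.

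\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.}

In both parts we construct the unpivoted iterates and verify (\ref{piv}) strictly
for $i<j$. The pivoted refinement of the first iterate then produces exactly
these matrices.

\noindent Part 1. Number the coordinates $0,\ldots,n-1$. Put
\[
  w=\lceil12\sqrt n\,\rceil,\qquad \beta=\frac1{16tw},\qquad
  \mu_0=1,\qquad \mu_k^2=e^{\beta(4n-k)}\quad(1\le k\le n),
\]
and $\Sigma=\diag(\mu_0,\ldots,\mu_{n-1})$. Let
$\gamma_k=\min(w,\,1+(n-1-k)/3)$. Define a positive vector $a^{(0)}$ by
\[
  a_0=1,\qquad a_1^2=1/w,\qquad a_k^2/a_{k+1}^2=1-1/\gamma_k\quad(1\le k\le n-2),
\]
and let $a^{(l)}=\Sigma^{-l}a^{(0)}$. For $a=a^{(l)}$ write
\[
  S_k=\sum_{i=0}^ka_i^2,\qquad p_k=a_k^2/S_k\quad(k<n),\qquad p_n=1,\qquad
  z_k=(p_k/S_{k-1})^{1/2}.
\]
For large $n$ and $0\le l\le t$ we have $a_1\le\cdots\le a_{n-1}$, and we claim:
\begin{enumerate}
\item[(i)] $z_{k+1}<z_k$ if $1\le k<n$ and $S_k>4$;
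\item[(ii)] $p_k\le2/w$ for $1\le k\le3n/4$;
\item[(iii)] $a_k^2>4n$ for $n/2-1\le k<n$.
\end{enumerate}

To prove this, let $\theta=e^{-\beta l}$ and
$\tilde\gamma_k=\gamma_k/((1-\theta)\gamma_k+\theta)$. The numbers $u_k=1/p_k$
satisfy
\begin{equation}\label{rec}
  u_{k+1}=1+(1-1/\tilde\gamma_k)u_k\qquad(1\le k<n).
\end{equation}
The map $\gamma_k\mapsto\tilde\gamma_k$ is increasing and $1$-Lipschitz on
$[1,\infty)$, and it fixes $1$. So $\tilde\gamma_k\ge1$ and
$\tilde\gamma_{k+1}\ge\tilde\gamma_k-1/3$. The numbers $(S_k-1)/a_k^2$ obey the
same recurrence and start from $1$. By induction they are at most
$\frac32\tilde\gamma_k$. If $S_k>4$, it follows that $u_k<2\tilde\gamma_k$. Then
(\ref{rec}) gives $z_{k+1}^2/z_k^2=(u_k-1)/u_{k+1}<1$, which is (i).

For $k\le3n/4$ we have $\gamma_k=w$, so $\tilde\gamma_k$ has a constant value
$\tilde\gamma\in[w/2,w]$. Since $u_1\ge w$, (\ref{rec}) gives
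$u_k\ge\tilde\gamma$ in this range, which is (ii). Claim (iii) follows from
$a_k^2\ge w^{-1}\exp((k-1)/w-n/(4w))$.

Let $Q(a)$ be the orthogonal matrix of Helmert type with columns
\[
  q_j=\sqrt{1-p_j}\;e_j-z_j\sum_{i<j}a_ie_i\qquad(1\le j\le n),
\]
where the first term is absent for $j=n$. For $k<n$, its first $k$ columns span
the space $\mathcal F_k(a)$ of vectors in $\operatorname{span}(e_0,\ldots,e_k)$
that are orthogonal to $a$. Since
$\Sigma\mathcal F_k(a)=\mathcal F_k(\Sigma^{-1}a)$, the matrix
\[
  R^{(l)}=Q(a^{(l)})^T\,\Sigma\,Q(a^{(l-1)})
\]
is upper triangular, and its diagonal is positive. Also
$R^{(l)}[R^{(l)}]^T=[R^{(l+1)}]^TR^{(l+1)}$. These are therefore unpivoted
iterates, with $\sigma_n=1$.

Fix $1\le l\le t$. Let $a=a^{(l-1)}$ and $b=a^{(l)}$, and let $S_k,p_k,z_k$ refer
to $a$. Put $\nu_i=S_{i-1}/\sum_{k<i}b_k^2\ge1$. The quantity
$\rho_{ij}^2=\sum_{k=i}^jr_{kj}^2$ is the squared distance from $\Sigma q_j$ to
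$\mathcal F_{i-1}(b)$. Hence
\[
  \rho_{ij}^2=z_j^2S_{i-1}\nu_i+z_j^2\sum_{k=i}^{j-1}a_k^2\mu_k^2+(1-p_j)\mu_j^2 .
\]
This is a convex combination of $\nu_i,\mu_i^2,\ldots,\mu_j^2$. For
$1\le r\le j-i$ it follows that
\begin{equation}\label{diff}
  \rho_{ii}^2-\rho_{ij}^2\ge(z_i^2-z_j^2)S_{i-1}(\nu_i-\mu_i^2)
     +(1-z_j^2S_{i+r-1})(\mu_i^2-\mu_{i+r}^2).
\end{equation}
The sign of $\nu_i-\mu_i^2$ is that of
\[
  \Theta_i=\sum_{k=1}^{i-1}(\mu_k^2-\mu_i^2)b_k^2-(\mu_i^2-1).
\]
For $i\ge n/2$, (iii) gives $\Theta_i\ge\mu_i^2\beta(b_{i-1}^2-4n)>0$.

Suppose that $\Theta_i>0$. The sum in $\Theta_i$ is at most
$\beta n(S_{i-1}-1)$, while $\mu_i^2-1\ge3\beta n$. Thus $S_{i-1}>4$, and (i)
gives $z_j<z_i$. The first term in (\ref{diff}) is positive and the second is
nonnegative.

Suppose that $\Theta_i\le0$, so that $i<n/2$. Take $r=\min(j-i,w)$ and
$j'=\min(j,\lfloor3n/4\rfloor)\ge i+r$. By (i)--(iii),
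$z_j^2S_{i+r-1}\le p_{j'}\le1/2$. So the second term in (\ref{diff}) exceeds
$\mu_i^2\beta r/4$. Next,
\[
  (z_i^2-z_j^2)S_{i-1}=p_i(1-z_j^2/z_i^2)\le8r/w^2 .
\]
For $r=w$ this follows from (ii). For $r<w$ it follows from (ii) and
\[
  \frac{z_j^2}{z_i^2}\ge\frac{S_{i-1}S_i}{S_{j-1}S_j}\ge(1-2/w)^{2r}.
\]
Since $0\le\mu_i^2-\nu_i\le4\beta n\mu_i^2$, the first term in (\ref{diff}) is at
least $-32\beta nr\mu_i^2/w^2\ge-\frac29\mu_i^2\beta r$. The sum of the two terms
is again positive.

Thus (\ref{piv}) holds strictly. Finally, $\Theta_n>0$ gives
$r_{nn}^2=\nu_n>\mu_n^2=e^{3\beta n}$, and $3\beta n/2\ge\sqrt n/(140t)$.

\noindent Part 2. Let $N=\lceil\sqrt t\,\rceil$ and $\gamma=1/(4N^2)$. Consider
the unpivoted iterates
\[
  B=\left[\begin{array}{cc}a&b\\0&d\end{array}\right],\qquad
  (a,b,d)\mapsto(a',\,bd/a',\,ad/a'),\quad a'=\sqrt{a^2+b^2},
\]
starting from $(1,\gamma,1-\gamma)$. They satisfy $b/a\le\gamma$ and
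$d/a\le1-\gamma$. Their singular values $\alpha_1\ge\alpha_2$ lie in
$[1-2\gamma,1+\gamma]$, so each sweep multiplies $b$ by at least $1-3\gamma$.
Hence $b\ge\gamma/4$ in the first $t$ sweeps. The identity
$(\alpha_1^2-a^2)(a^2-\alpha_2^2)=a^2b^2$ then gives
$\log(\alpha_1/a)\ge\gamma/C$.

Let $R$ be the restriction of $B^{\otimes N}$ to the symmetric tensors, in their
standard orthonormal basis. This construction preserves products and transposes,
so it maps unpivoted iterates to unpivoted iterates. For $0\le i\le j\le N$,
\[
  r_{ij}=a^{N-j}b^{j-i}d^{\,i}\binom ji^{1/2}\binom{N-i}{j-i}^{1/2}
  \le r_{ii}(N\gamma)^{j-i}.
\]
For $i<j$, therefore,
$\sum_{l=i}^jr_{lj}^2\le r_{ii}^2[(1-\gamma)^2+2N^2\gamma^2]<r_{ii}^2$. The
singular values of $R$ are $\alpha_1^{N-i}\alpha_2^i$, so its squared logarithmic
errors add up to
\[
  \sum_{i=0}^N(N-2i)^2\log^2(\alpha_1/a)\ge\frac1{CN}.
\]
Take the direct sum of $\lfloor n/(N+1)\rfloor$ copies and enough $1\times1$
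blocks to reach order $n$, scaled by rapidly decreasing positive factors. The
total error is at least $n/(CN^2)\ge c_0n/t$.\eop

\noindent\textbf{Remark} By part 2 of Theorem \ref{lower}, the squared errors can
still add up to a quantity bounded away from zero after $n$ sweeps. The sublinear
bound therefore cannot be obtained by making their sum small. This is why the
second measure $f$ is needed.

\bigskip
\noindent\textbf{3. Conclusions}

With column pivoting in every sweep, refinement converges to the singular values
of every real nonsingular matrix, at a rate that depends only on the dimension.
For fixed $0<\varepsilon\le1/2$ and large $n$, the worst-case number of sweeps
needed to reach $\|T-I\|\le\varepsilon$ lies between constant multiples of
$n^{1/2}$ and $n^{6/7}\log n$. The sum of the squared logarithmic errors has
worst-case order exactly $n/t$ for $Cn^{6/7}\log n\le t\le(n-1)^2$.

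We have not determined the exponent between $1/2$ and $6/7$. We also do not know
whether part 2 of Theorem \ref{main} holds in every sweep, as parts 1 and 3 do.
Rounding errors are not treated. Since a sweep costs $O(n^3)$ operations, the
results describe the behavior of this iteration and do not give a faster way to
compute the SVD.

\end{document}
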